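# Minimization of Smooth Convex Functions under Unknown Nonlinear Scaling of Variables in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diagonal metric matrix corrects the units in which the variables of a minimization problem are measured. When the scales are nonlinear, no fixed matrix corrects them: straight ravines become curved and convexity is lost. This paper studies functions on the $n$-dimensional cube that become convex, with a Lipschitz gradient, after an unknown strictly increasing transformation of each variable. The transformations are only required to be Hölder continuous. They need not be differentiable and may be arbitrarily close to flat. A randomized method is constructed that uses exact function values and reaches relative accuracy $\varepsilon$ in $(n\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ evaluations on average. The transformations contribute only the extra factor $(\ln(2\Lambda)/\alpha)^2$, where $\Lambda$ and $\alpha$ are their known Hölder constant and exponent. The elementary methods for this class have bounds that are polynomial in $1/\varepsilon$ or exponential in $n$. The new method uses one-dimensional sections of the objective as scales for the variables and removes the remaining distortion by nested space dilation.

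**Keywords:** minimization method; variables scaling; hidden convexity; space dilation; curved ravine; oracle complexity

## 1. Introduction

Many optimization models are convex only when each variable is measured on a suitable scale. Geometric programs are convex in the logarithms of the variables [1]. Some revenue management problems are convex after a coordinatewise transformation that depends on an unknown demand distribution [2].

We consider the minimization of

$$f(x)=F(\varphi_1(x_1),\dots,\varphi_n(x_n)),\qquad x\in[0,1]^n, \tag{1}$$

where $F$ is convex and the functions $\varphi_i$ are increasing. Neither $F$ nor the $\varphi_i$ are known.

For linear $\varphi_i$, this is the classical problem of poorly scaled variables. Space dilation in the form of the ellipsoid method [3,4] solves it at a cost that is logarithmic in the accuracy and in the degree of ill-conditioning. Cheaper methods search for a diagonal metric [5,6]. In Ref. [7], Tovbis, Krutikov and Kazakovtsev obtain such a metric from the diagonal part of Shor's transformation and prove linear convergence on strongly convex functions with a Lipschitz gradient.

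The experiments in [7] go beyond that theory. They include scales that vary along the trajectory, and curved ravines, on which the accumulated metric goes out of date. Within an orthant, the curved ravines used there are also a scaling effect, since these test functions are convex in the squares of the variables (Section 6). This leads to the question of the present paper. Can the nonlinear scaling in (1) be overcome without a cost that grows as a power of the accuracy or of the conditioning?

Functions that are convex after a change of variables are called hidden convex. Cubic regularization is analyzed for them in [8], stochastic gradient methods in [2], problems with functional constraints in [9], and online learning in [10]. These results assume that $f$ is smooth or weakly convex. Their bounds are polynomial in the constants of the change of variables and in either $1/\varepsilon$ or a condition number. Polylogarithmic dependence on $1/\varepsilon$ is known for star-convex functions [11] and for geodesically convex functions on spaces of constant curvature [12]. In those settings, the curves along which convexity holds are known to the method.

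Two elementary methods are insensitive to the $\varphi_i$. Coordinate descent with exact one-dimensional search needs a number of searches polynomial in $n$ and $1/\varepsilon$ [13]. Nested one-dimensional searches need a number exponential in $n$. We know of no earlier bound for (1) that avoids both costs.

The main contribution of this paper is a quasi-polynomial bound for smooth convex $F$ and arbitrary strictly increasing Hölder continuous $\varphi_i$, given exact values of $f$ (Theorem 1). At relative accuracy $2^{-n}$, both elementary bounds are exponential. The new bound is $n^{O(\log n)}$, multiplied by $(\ln(2\Lambda)/\alpha)^2$ for Hölder constant $\Lambda$ and exponent $\alpha$.

The method has three parts.

1. A section of $f$ along the $i$-th axis is a convex function of $\varphi_i(x_i)$. Taking such sections as new variables replaces an arbitrary scale by one whose slope has a logarithm of bounded variation.
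2. On a box where this variation is at most $\eta$, minimization over a cell of relative size about $\eta$ gives a valid cutting plane. A randomly placed cell has variation about $\eta^2$, so the recursion has doubly logarithmic depth.
3. Minimization over the whole cube reduces to polynomially many such boxes. The reduction uses space dilation in a space of coordinatewise vector fields.

Several ingredients are borrowed. Descending to the floor of a ravine before each long step goes back to Gelfand and Tsetlin [14], and minimization over small balls serves as an oracle in [15]. Random perturbation is used in [16] to avoid points where a convex function bends sharply. Inequality (8) below is a form of invexity [17]. Refuting a candidate vector field at its own zero follows the idea of the "ellipsoid against hope" [18].

Section 2 states the problem and the main theorem. Sections 3–5 construct and analyze the three parts. Section 6 completes the proof and discusses its consequences, and Section 7 contains the conclusions.

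## 2. Minimization Problem with Nonlinearly Scaled Variables

Throughout, $n\ge2$, $(a,b)$ is the scalar product, and $f^*$ is the minimum of $f$ on the cube. A box is a product of nondegenerate closed intervals.

**Condition 1.** The function $f$ has the form (1). Each $\varphi_i$ is a strictly increasing map of $[0,1]$ onto itself, and

$$|\varphi_i(t)-\varphi_i(t')|\le\Lambda|t-t'|^\alpha,\qquad 0<\alpha\le1 .$$

The function $F$ is convex and differentiable on $[0,1]^n$, and

$$\|\nabla F(z)\|_1\le L,\qquad \|\nabla F(z)-\nabla F(z')\|_1\le L\|z-z'\|_\infty .$$

Other boxes, and decreasing scales, reduce to this case by affine changes of single variables. The method is given $L$, $\Lambda$, $\alpha$ and can compute $f$ exactly at any point.

**Theorem 1.** Let $f$ satisfy Condition 1, let $0<\varepsilon\le L$, and put $\ell=\ln(2nL/\varepsilon)$. Algorithm 1 stops with probability one and returns a point $y$ with $f(y)-f^*\le\varepsilon$. The expected number of evaluations of $f$ is at most

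$$\left(\frac{\ln(2\Lambda)}{\alpha}\right)^2(n\ell)^{\,C\ln(2\ell/\ln n)}, \tag{2}$$

where $C$ is an absolute constant. The same bound holds for the expected number of elementary operations on real numbers.

We use one known transformation. For $d\ge2$, a center $\bar c\in R^d$ and a matrix $H>0$, let $E=\{w:(w-\bar c,H^{-1}(w-\bar c))\le1\}$. A *dilation step* with a vector $g\ne0$ is

$$\bar c^+=\bar c-\frac{Hg}{2(d+1)\sqrt{(g,Hg)}},\qquad H^+=\frac{4d^2-1}{4(d^2-1)}\left(H-\frac{2d}{(d+1)(2d-1)}\frac{Hgg^TH}{(g,Hg)}\right). \tag{3}$$

For $g=0$ the ellipsoid is left unchanged. Step (3) is the shallow cut of the ellipsoid method [3,19]. The new ellipsoid contains

$$\left\{w\in E:\ (g,w-\bar c)\le \sqrt{(g,Hg)}/(2d)\right\}. \tag{4}$$

The ratio of the new volume to the old one equals

$$\left(\frac{2d+1}{2d+2}\right)^{(d+1)/2}\left(\frac{2d-1}{2d-2}\right)^{(d-1)/2}\le e^{-1/(8d)} .$$

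The inequality is Pinsker's inequality for the probabilities $(d+1)/(2d)$ and $(2d+1)/(4d)$.

The *initial ellipsoid* of a box $B$ has the same center and axes as $B$, with semi-axes equal to $\sqrt d$ times the half-edges. It contains $B$ and has volume at most $d^{d/2}\operatorname{vol}B$. Comparing volumes gives the following statement.

**Lemma 1.** After more than $8d^2\ln(\sqrt d/\lambda)$ steps (3) with nonzero vectors, started from the initial ellipsoid of $B$, the ellipsoid contains no set of the form $u+\lambda(B-u)$.

## 3. Algorithm for Calibrating the Scales of Variables

Dividing $f$ and $\varepsilon$ by $L$, we assume $L=1$. Denote

$$\delta=\left(\frac{\varepsilon}{2n}\right)^2\le\frac1{4n^2}\le\frac1{16},\qquad \beta(\tau)=\left\lceil\alpha^{-1}\log_2(\Lambda/\tau)\right\rceil .$$

After $\beta(\tau)$ halvings, a subinterval of $[0,1]$ has an image under $\varphi_i$ of length at most $\tau$.

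Fix a point $y$ and an index $i$. The *section* $r(t)$ is the value of $f$ at $y$ with $y_i$ replaced by $t$. As a function of the hidden variable $z_i=\varphi_i(t)$, it is convex, and its derivative is 1-Lipschitz and at most 1 in absolute value.

Since $\varphi_i$ is strictly increasing, the relations $t<t'$ and $r(t)\le r(t')$ imply $r\ge r(t')$ to the right of $t'$. The symmetric statement also holds. Therefore, ternary search finds a point $t_i$ with $r(t_i)\le\min r+\delta$ in $O(\beta(\delta))$ evaluations. We call variable $i$ *improvable* at $y$ if $r(t_i)<f(y)-\delta$.

**Lemma 2.** If no variable is improvable at $y$, then $f(y)-f^*\le\varepsilon$.

**Proof of Lemma 2.** Let $z=\varphi(y)$, let $z^*$ minimize $F$, and put $\gamma_i=\partial_iF(z)(z_i-z_i^*)\le1$. If $\gamma_i>0$, replacing $z_i$ by $z_i+\gamma_i(z_i^*-z_i)$ decreases $F$ by at least $\gamma_i^2/2$. No section falls below $f(y)-2\delta$, so $\gamma_i\le2\sqrt\delta$. By convexity, $f(y)-f^*\le\sum_i\gamma_i\le2n\sqrt\delta=\varepsilon$. $\square$

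An improvable variable supplies a scale on part of its axis. Suppose $t_i<y_i$. Bisection on the sign of $r-f(y)+3\delta/8$ finds, in $\beta(\delta/8)$ steps, a point $t^\circ\in[t_i,y_i]$ with $\delta/4\le f(y)-r(t^\circ)\le\delta/2$. Set

$$p_i(t)=r(t)-r(t^\circ)\ \text{ for } t\ge t^\circ,\qquad p_i(t)=0\ \text{ for } t<t^\circ . \tag{5}$$

We have $r(t^\circ)-r(t_i)\ge\delta/2$, so the derivative of the section in $z_i$ is at least $\delta/2$ from $t^\circ$ onward. As a function of $z_i$, therefore, $p_i$ is convex, nondecreasing and 1-Lipschitz, with values in $[0,1]$. Where $p_i>0$, its derivative lies in $[\delta/2,1]$ and is 1-Lipschitz. In addition, $p_i(t)\ge\delta/4$ for $t\ge y_i$.

If $t_i>y_i$, the mirror construction gives a nonincreasing function $q_i$ with $q_i(t)\ge\delta/4$ for $t\le y_i$. One value of $p_i$ or $q_i$ costs one evaluation of $f$.

The algorithm keeps an interval $I_i$ on which no scale is yet guaranteed. Variable $i$ is called *calibrated* once $I_i$ has been halved $\beta(\delta/8)$ times. Let $J$ be the set of calibrated variables. For $i\in J$, introduce the new variable

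$$s_i=\frac{\psi_i(x_i)-\psi_i(0)}{\psi_i(1)-\psi_i(0)},\qquad \psi_i=p_i^2-q_i^2 . \tag{6}$$

It is shown below that $\psi_i$ is strictly increasing. For $s\in[0,1]^n$, define $x_i(s)$ by (6) if $i\in J$, and as the midpoint of $I_i$ otherwise. Put

$$h(s)=f(x(s))+\frac{\delta}{4n}\left(\sum_{i\in J}(p_i^2+q_i^2)(x_i(s))+\sum_{i\notin J}s_i^2\right). \tag{7}$$

The last sum only keeps the dimension equal to $n$. Denote by $h^*$ the minimum of $h$ on the cube.

**Algorithm 1** (CS, Calibration of scales)

1. Set $I_i=[0,1]$ and $p_i=q_i=0$ for all $i$.

2. Repeat the following round.

   2.1 Apply Algorithm 3 to the function (7) and obtain a point $s$. For $i\in J$, compute $y_i$ from (6) by $\beta(\delta/4)$ bisection steps. For $i\notin J$, let $y_i$ be the midpoint of $I_i$.

   2.2 Perform the $n$ ternary searches at $y$. If no variable is improvable, return $y$.

   2.3 If some $i\notin J$ is improvable, choose one such $i$. If $t_i<y_i$, replace $p_i$ by (5) and $I_i$ by its left half. Otherwise, replace $q_i$ by the mirror function and $I_i$ by its right half.

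However irregular the $\varphi_i$ are, the function $h$ belongs to the following class.

**Condition 2.** The function $h$ is differentiable on $[0,1]^n$, and for some $K\ge100n$,

$$\|\nabla h(s)\|_1\le K,\qquad\|\nabla h(s)-\nabla h(u)\|_1\le K\|s-u\|_\infty .$$

There are functions $\theta_i$ on $[0,1]$ with $\theta_i'>0$ such that each $\ln\theta_i'$ is $K$-Lipschitz and has total variation at most $\ln K$. For all $s,u\in[0,1]^n$,

$$h(u)\ge h(s)-\sum_{i=1}^n\partial_ih(s)\,v_i(s_i,u_i)+\frac{\|s-u\|_\infty^2}{K},\qquad v_i(t,t')=\frac{\theta_i(t)-\theta_i(t')}{\theta_i'(t)} . \tag{8}$$

The $\theta_i$ are unknown to the method. An *oracle call with error* $\omega$ returns $h(s)$ within $\omega$ and $\nabla h(s)$ within $\omega$ in the norm $\|\cdot\|_1$.

**Theorem 2.** Let $f$ satisfy Condition 1 with $L=1$. In every round of Algorithm 1:

(a) the function (7) satisfies Condition 2 with $K=\delta^{-13}$;

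(b) an oracle call with error $\omega\le1$ can be made with $O(n^2\beta(\omega^2/K^4))$ evaluations of $f$;

(c) if Step 2.1 gives $h(s)\le h^*+1/K$, then the round either returns a point or halves one of the intervals.

**Proof of Theorem 2.** (a) Fix $i\in J$. If the right end of $I_i$ is less than 1, then $p_i\ge\delta/4$ from that end onward. The same holds for $q_i$ and the left end. At least one end is interior to $[0,1]$, and $\varphi_i(I_i)$ has length at most $\delta/8$. Since $p_i$ and $q_i$ are 1-Lipschitz in $z_i$,

$$\max(p_i,q_i)\ge\delta/8\quad\text{on }[0,1]. \tag{9}$$

We differentiate $p_i$, $q_i$ and $\psi_i$ with respect to $z_i$. Put $\pi_+=2p_ip_i'$ and $\pi_-=-2q_iq_i'$. Both functions take values in $[0,2]$ and are 4-Lipschitz. The first is nondecreasing and the second is nonincreasing. By (9),

$$\delta^2/8\le\psi_i'=\pi_++\pi_-\le4 .$$

Hence $\psi_i$ is strictly increasing, and $\ln\psi_i'$ is $64\delta^{-2}$-Lipschitz in $z_i$. The total variation of $\ln\psi_i'$ is at most

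$$\int\frac{|d\pi_+|}{\max(\pi_+,\delta^2/8)}+\int\frac{|d\pi_-|}{\max(\pi_-,\delta^2/8)}\le2+2\ln\frac{16}{\delta^2}\le\ln\delta^{-7}.$$

Let $\theta_i$ be the map $s_i\mapsto z_i$. The denominator in (6) lies in $[\delta^2/8,2]$, and $\theta_i'$ equals this denominator divided by $\psi_i'$. Thus

$$\delta^4\le\delta^2/32\le\theta_i'\le16\delta^{-2}\le\delta^{-3}.$$

The function $\ln\theta_i'$ has the same total variation as $\ln\psi_i'$. Its Lipschitz constant in $s_i$ is at most $1024\delta^{-4}\le\delta^{-7}$. For $i\notin J$, take $\theta_i(s_i)=s_i$.

Almost everywhere on the set $p_i>0$, we have $\pi_+'\ge2(p_i')^2\ge\delta^2/2$. Likewise, $-\pi_-'\ge\delta^2/2$ on the set $q_i>0$. By (9), the second derivative of $p_i^2+q_i^2$ lies in $[\delta^2/2,8]$ almost everywhere. Its first derivative is at most 2 in absolute value.

It follows that $h=G\circ\theta$, where $G$ is strongly convex in the Euclidean norm with modulus $\delta^3/(8n)\ge\delta^4$. Moreover, $G$ satisfies the gradient bounds of Condition 1 with $L=2$. Since $\partial_ih=\theta_i'\,\partial_iG$, we obtain $\|\nabla h\|_1\le2\delta^{-3}\le K$. The Lipschitz constant of $\nabla h$ is at most $2\delta^{-6}+2\delta^{-10}\le K$. The strong convexity inequality for $G$ at the point $\theta(s)$ gives (8), because

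$$\tfrac12\delta^4\|\theta(s)-\theta(u)\|_2^2\ge\tfrac12\delta^{12}\|s-u\|_\infty^2\ge\|s-u\|_\infty^2/K .$$

(b) Put $\tau=\omega^2/K^4$. Solving (6) by $\beta(\tau)$ bisection steps leaves an error of at most $\tau$ in each hidden variable. This gives $h(s)$ within $2\tau$ at a cost of $O(n\beta(\tau))$ evaluations. One-sided differences with step $\sqrt\tau$ then give $\nabla h(s)$ with error at most $n(K+4)\sqrt\tau\le\omega$.

(c) The added term in (7) lies in $[0,\delta/2]$, and $f(y)\le f(x(s))+\delta/4$. Hence $f(y)$ exceeds the minimum of $f$ over the calibrated variables, with the others fixed, by at most $\delta/2+1/K+\delta/4\le\delta$. No calibrated variable is then improvable, so Step 2.2 or Step 2.3 takes effect. $\square$

Condition 2 does not make $h$ convex. The constant $K$ is a power of $n/\varepsilon$, so a method with cost polynomial in $K$ would give nothing new. The next two sections construct a method whose cost depends on $K$ only through $\ln K$.

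## 4. Nested Space Dilation on Boxes with Small Distortion

Let $h$ satisfy Condition 2. The *distortion* of a box $B=\prod_iB_i$ in the cube is the largest of the total variations of $\ln\theta_i'$ on $B_i$. If it is at most $\eta\le1/4$, the mean value theorem gives

$$|v_i(t,t')-(t-t')|\le(e^\eta-1)|t-t'|\le\tfrac43\eta|t-t'|,\qquad t,t'\in B_i . \tag{10}$$

Let $u$ minimize $h$ on any box $B$, and let $w\in B$. Then $\partial_ih(u)(w_i-u_i)\ge0$ for every $i$, so (8) gives

$$h(w)-h(u)\ge\sum_i|\partial_ih(u)|\,|v_i(u_i,w_i)|+\|w-u\|_\infty^2/K . \tag{11}$$

In a curved ravine, the gradient at a point $c$ may cut off the minimum point. The next lemma shows that the gradient at the minimum over a small cell around $c$ does not.

**Lemma 3.** Let $B$ have distortion at most $\eta$, where $0<\eta\le1/4$. Let $u$ minimize $h$ on $B$, and let $c\in B$.

(a) Suppose that $\sigma_i>0$ and $|c_i-u_i|\le2\sigma_i$ for all $i$, and that the cell $Q=\prod_i[c_i-4\eta\sigma_i,\,c_i+4\eta\sigma_i]$ lies in $B$. If $y$ minimizes $h$ on $Q$, then

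$$(\nabla h(y),c-u)\ge h(y)-h(u).$$

(b) If $\eta\le K^{-3}$, then

$$(\nabla h(c),c-u)\ge\tfrac12\,(h(c)-h(u)).$$

**Proof of Lemma 3.** (a) We have $|y_i-u_i|\le3\sigma_i$. By (10), $v_i(y_i,u_i)$ differs from $y_i-u_i$ by at most $4\eta\sigma_i$.

If $\partial_ih(y)>0$, then $y_i=c_i-4\eta\sigma_i$, and so $v_i(y_i,u_i)\le c_i-u_i$. If $\partial_ih(y)<0$, then $y_i=c_i+4\eta\sigma_i$, and so $v_i(y_i,u_i)\ge c_i-u_i$. In all cases,

$$\partial_ih(y)(c_i-u_i)\ge\partial_ih(y)\,v_i(y_i,u_i).$$

Summing over $i$ and applying (8) proves (a).

(b) Denote $\Delta=h(c)-h(u)$. By (10), $|v_i(u_i,c_i)|\ge|c_i-u_i|/2$. The Lipschitz condition and (11) give

$$\sum_i|\partial_ih(c)||c_i-u_i|\le\sum_i|\partial_ih(u)||c_i-u_i|+K\|c-u\|_\infty^2\le K^2\Delta .$$

From (8) and (10), $\Delta\le(\nabla h(c),c-u)+\frac43\eta K^2\Delta$. The last term is at most $\Delta/2$. $\square$

The cell problem in Lemma 3(a) has the same form as the original one and is solved recursively. We set

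$$P=\left\lceil\log_{3/2}\frac{\ln K}{\ln n}\right\rceil,\quad \varepsilon_j=K^{-10\cdot3^j},\quad N=\left\lceil16n^2\ln\frac1{\varepsilon_P}\right\rceil,\quad \eta_j=N^{-8(3/2)^j},\quad \omega=\frac{\varepsilon_P}{20}. \tag{12}$$

Then $\eta_0\le1/(16n)$ and $\eta_P\le K^{-8}$. Since $3^P\le3(\ln K/\ln n)^3$, the numbers $N$, $1/\eta_0$ and $\ln(1/\omega)$ are at most $(n\ln K)^{O(1)}$. All oracle calls below have error $\omega$.

**Algorithm 2** ($\mathrm{ND}_j(B)$, Nested dilation of depth $j\in\{0,\dots,P\}$ on a box $B$)

1. Let $(\bar c,H)$ describe the initial ellipsoid of $B$.

2. Repeat $N$ times.

   2.1 Set $\sigma_i=\sqrt{H_{i,i}}$. If one of the numbers $\bar c_i\pm\sigma_i/(2n)$ lies outside $B_i$, perform (3) with the outer normal of the violated face and go to the next iteration.

   2.2 Factor $H=AA^T$, draw $\xi$ uniformly from $[-1,1]^n$, and set $c=\bar c+A\xi/(4n^{3/2})$.

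   2.3 If $j=P$, set $\hat y=c$. Otherwise, set

   $$Q=\prod_i[c_i-4\eta_j\sigma_i,\ c_i+4\eta_j\sigma_i],\qquad \hat y=\mathrm{ND}_{j+1}(Q).$$

   2.4 Call the oracle at $\hat y$, record the value, and perform (3) with the returned gradient $g$.

3. Return the point $\hat y$ with the least recorded value, or the center of $B$ if nothing was recorded.

The full metric matrix determines where a cell is placed, and its diagonal determines the edges of the cell. By the Cauchy–Schwarz inequality,

$$|(a,c-\bar c)|\le\sqrt{(a,Ha)}/(4n)\quad\text{for all }a\in R^n. \tag{13}$$

In particular, $|c_i-\bar c_i|\le\sigma_i/(4n)$. Together with $4\eta_j\le1/(4n)$ and the test in Step 2.1, this shows that $c\in B$ and $Q\subseteq B$.

**Theorem 3.** Let $h$ satisfy Condition 2. The procedure $\mathrm{ND}_0(B)$ makes at most $2N^{P+1}$ oracle calls and returns a point of $B$. If $B$ has distortion at most $\eta_0$, then with probability at least $1/2$ this point minimizes $h$ on $B$ to accuracy $\varepsilon_0$.

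**Proof of Theorem 3.** The number of oracle calls is at most $N+N^2+\dots+N^{P+1}\le2N^{P+1}$.

We first estimate the distortion of the cells. Consider Step 2.2 in a call of depth $j<P$ whose box has distortion at most $\eta_j$, and condition on the past. Row $i$ of $A$ has Euclidean norm $\sigma_i$, so one of its entries has modulus at least $\sigma_i/\sqrt n$. Hence $c_i$ has a density bounded by $2n^2/\sigma_i$. A fixed point of $B_i$ therefore belongs to $Q_i$ with probability at most $16n^2\eta_j$.

Integrating this bound against $|d\ln\theta_i'|$ over $B_i$, we find that the expected variation of $\ln\theta_i'$ on $Q_i$ is at most $16n^2\eta_j^2$. By Markov's inequality and a union bound over $i$, the distortion of $Q$ exceeds $\eta_{j+1}=\eta_j^{3/2}$ with probability at most

$$16n^3\eta_j^{1/2}\le N^2N^{-4(3/2)^j}\le N^{-2-2j}.$$

Calls of depth $j$ create at most $N^{j+1}$ cells in total. The first cell that violates its bound has a parent that satisfies its own. The probability of any violation is thus at most $\sum_{j\ge0}N^{-1-j}\le1/2$.

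Suppose that there is no violation. We show by induction from $j=P$ down to $j=0$ that every call of depth $j$ has accuracy $\varepsilon_j$. Let $B$ be the box of such a call and $u$ the minimum point on it. Put

$$S=u+\lambda(B-u),\qquad\lambda=\varepsilon_j/(10K).$$

Initially $S$ lies in the ellipsoid. The cuts in Step 2.1 preserve this by (4), because $S\subseteq B$.

Consider an iteration that reaches Step 2.4 while $S$ lies in the ellipsoid. Then $|c_i-u_i|\le2\sigma_i$. Let $y$ be the exact minimum point on $Q$ if $j<P$, and let $y=c$ if $j=P$. In both cases, Lemma 3 gives

$$(\nabla h(y),c-u)\ge\tfrac12(h(y)-h(u)).$$

For $j<P$, the induction hypothesis and (11) give

$$h(\hat y)\le h(y)+\varepsilon_j^3,\qquad\|\hat y-y\|_\infty\le(K\varepsilon_j^3)^{1/2}.$$

For $j=P$ these inequalities are trivial. Therefore,

$$\|g-\nabla h(y)\|_1\le\omega+(K\varepsilon_j)^{3/2}\le\varepsilon_j/10 .$$

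For $w\in S$ we have $\|w-u\|_\infty\le\lambda$ and $\|w-c\|_\infty\le1$, and so

$$(g,c-w)\ge(\nabla h(y),c-u)-K\lambda-\varepsilon_j/10\ge\tfrac12(h(y)-h(u))-\varepsilon_j/5 .$$

If $h(y)-h(u)>2\varepsilon_j/5$, the right-hand side is positive. Then $g\ne0$, and by (13) and (4) the new ellipsoid contains $S$.

Since $\sqrt n/\lambda<\varepsilon_P^{-2}$, we have $N>8n^2\ln(\sqrt n/\lambda)$. By Lemma 1, some iteration must therefore have $h(y)\le h(u)+2\varepsilon_j/5$. The returned point has error at most $2\varepsilon_j/5+\varepsilon_j^3+2\omega\le\varepsilon_j$. $\square$

## 5. Grid Method for Scales with Bounded Variation

The whole cube may have distortion as large as $\ln K$. It can be divided into cells of distortion at most $\eta_0$. However, the number of cells is exponential, and the method does not know where to place their faces.

To find the right cell, we apply space dilation to the unknown vector field

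$$v_i^*(t)=v_i(t,s_i^*),$$

where $s^*$ minimizes $h$ on the cube. By Condition 2, $|v_i^*|\le K$ and $v_i^*(0)\le0\le v_i^*(1)$. The identity $(v_i^*)'=1-v_i^*\,(\ln\theta_i')'$ holds almost everywhere, so $v_i^*$ is $2K^2$-Lipschitz.

On each axis we keep a finite grid containing 0 and 1. Let $m$ be the total number of nodes on all axes. A vector $v\in R^m$ assigns a number $v_i(t)$ to each node $t$ of axis $i$. The values of $v^*$ at the nodes belong to the box

$$V=\{v\in R^m:\ |v_i(t)|\le K,\ \ v_i(0)\le0\le v_i(1)\}.$$

At the minimum point of a cell, a partial derivative can be nonzero only if the corresponding variable is at a node. Inequality (8) at that point is thus a linear constraint on these $m$ numbers. We set

$$U=n\left\lceil\log_2\frac K{\eta_0}\right\rceil\left\lceil\frac{\ln K}{\eta_0}\right\rceil,\qquad \bar m=n(U+2),\qquad Z=(U+1)\left\lceil8\bar m^2\ln(\bar mK^4)\right\rceil .$$

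These numbers are at most $(n\ln K)^{O(1)}$.

**Algorithm 3** (GS, Grid search with space dilation)

1. Set every grid to $\{0,1\}$.

2. Perform at most $U+1$ passes. Each pass starts from the initial ellipsoid of $V$, whose center is denoted by $\bar v$, and repeats the following $\lceil8m^2\ln(mK^4)\rceil$ times.

   2.1 If $\bar v\notin V$, perform (3) with the outer normal of a violated face and go to the next iteration.

   2.2 On each axis, choose adjacent nodes $a_i<b_i$ with $\bar v_i(a_i)\le0\le\bar v_i(b_i)$. Let $B=\prod_i[a_i,b_i]$.

   2.3 Make at most $\lceil\log_2(2Z)\rceil$ independent attempts. In an attempt, compute $y=\mathrm{ND}_0(B)$ and call the oracle at $y$ to obtain a gradient $g$. Set $w_i=a_i$ if $g_i\ge0$, and $w_i=b_i$ otherwise. Accept the attempt if

   $$(g,y-w)\le K^{-4}. \tag{14}$$

   2.4 If no attempt is accepted, add the midpoints of all edges of $B$ to the grids and abandon the pass.

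   2.5 Otherwise, record the accepted $y$ and its value. Form the linear function $\Gamma(v)=\sum_ig_iv_i(w_i)$ and perform (3) with the vector $-\nabla\Gamma$.

3. As soon as a pass is completed, return its recorded point with the least value. If all passes are abandoned, return the center of the cube.

The nodes in Step 2.2 exist because $\bar v_i(0)\le0\le\bar v_i(1)$.

**Theorem 4.** Let $h$ satisfy Condition 2. Algorithm 3 makes at most $(n\ln K)^{O(P)}$ oracle calls and elementary operations. With probability at least $1/2$, it returns a point $s$ with $h(s)\le h^*+1/K$.

**Proof of Theorem 4.** In every pass $m\le\bar m$, so Step 2.3 is entered at most $Z$ times. Each dilation step and each matrix factorization has polynomial cost. The bound on the work follows from Theorem 3 and $P\ge1$.

We next show that every completed pass returns a point of the required accuracy. Consider an accepted attempt. The choice of $B$ and $w$ gives $g_i\bar v_i(w_i)\le0$ for all $i$, so $\Gamma(\bar v)\le0$. Also, $(g,y-w)=\sum_i|g_i||y_i-w_i|$. Using the Lipschitz property of $v_i^*$, (14) and (8), we obtain

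$$\Gamma(v^*)\ge\sum_ig_iv_i^*(y_i)-2K^{-2}\ge h(y)-h^*-K\omega-2K^{-2}\ge h(y)-h^*-3K^{-2}.$$

Let $S=v^*+K^{-4}(V-v^*)$. For $v\in S$ we have $\|v-v^*\|_\infty\le2K^{-3}$. Since $\|g\|_1\le2K$,

$$\Gamma(v)\ge h(y)-h^*-7K^{-2}\quad\text{for all }v\in S .$$

If $h(y)-h^*>7K^{-2}$, then $\Gamma(v)>\Gamma(\bar v)$ on $S$. In that case, Step 2.5 uses a nonzero vector and keeps $S$ in the ellipsoid. Step 2.1 always keeps $S$. By Lemma 1, a completed pass must record a point with $h(y)\le h^*+7K^{-2}$. The returned point has error at most $7K^{-2}+2\omega\le1/K$.

It remains to show that some pass is completed with probability at least $1/2$. All grid intervals are dyadic. Call a dyadic interval of axis $i$ *bad* if the variation of $\ln\theta_i'$ on it exceeds $\eta_0$. A bad interval has length greater than $\eta_0/K$. On each axis, at most $\ln K/\eta_0$ intervals of a given length are bad. Hence there are at most $U$ bad intervals in total.

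If the box in Step 2.3 has no bad edge, then by Theorem 3 each attempt minimizes $h$ on it to accuracy $\varepsilon_0=K^{-10}$ with probability at least $1/2$. Such an attempt is accepted. Indeed, put $\gamma=(\nabla h(y),y-w)\le K$. If $\gamma>0$, the step from $y$ to $y+(\gamma/K)(w-y)\in B$ decreases $h$ by at least $\gamma^2/(2K)$. Therefore,

$$(g,y-w)\le\sqrt{2K\varepsilon_0}+\omega\le K^{-4}.$$

Conditionally on the past, a box without bad edges thus causes a pass to be abandoned with probability at most $1/(2Z)$. With probability at least $1/2$, this never happens. Each abandoned pass then splits a bad interval, which never again occurs as a grid interval. So at most $U$ passes are abandoned. $\square$

## 6. Complexity Estimate and Discussion

**Proof of Theorem 1.** By Lemma 2, any point returned by Algorithm 1 has accuracy $\varepsilon$.

By Theorems 2 and 4, each round, conditionally on the past, either returns a point or halves an interval with probability at least $1/2$. There can be at most $n\beta(\delta/8)$ halvings. The expected number of rounds is therefore at most $2(n\beta(\delta/8)+1)$.

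We have $\ln K=26\ell$ and $P=O(\ln(2\ell/\ln n))$. One round makes $(n\ell)^{O(P)}$ oracle calls, each of which costs $O(n^2\beta(\omega^2/K^4))$ evaluations of $f$. The remaining searches of the round cost $O(n\beta(\delta/8))$ evaluations. Both values of $\beta$ are at most $\alpha^{-1}\ln(2\Lambda)(n\ell)^{O(1)}$. Multiplying these bounds gives (2). The elementary operations are counted in the same way. $\square$

Since $L$ enters (2) only through its logarithm, smoothing is cheap. This gives a result for minimax problems, and hence for systems of inequalities.

**Corollary 1.** Let $f_1,\dots,f_M$, $M\ge2$, satisfy Condition 1 with the same $\varphi_i$ and $L$, and let $0<\varepsilon\le L$. Then $\max_kf_k$ can be minimized on the cube to accuracy $\varepsilon$. The expected number of evaluations of the vector $(f_1,\dots,f_M)$ is bounded by (2) with $\ell=O(\ln(2nL\ln(2M)/\varepsilon))$.

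**Proof of Corollary 1.** Put $\mu=\varepsilon/(2\ln M)$ and $f=\mu\ln\sum_k\exp(f_k/\mu)$. Then $0\le f-\max_kf_k\le\varepsilon/2$. In the hidden variables, $f$ is convex, and its gradient is a convex combination of the $\nabla F_k$. Between points $z$ and $z'$, the weights change by at most $2L\|z-z'\|_\infty/\mu$ in the norm $\|\cdot\|_1$. Thus $f$ satisfies Condition 1 with the constant $L+2L^2/\mu$. It remains to apply Theorem 1 with accuracy $\varepsilon/2$. $\square$

As an example, take the function with an ellipsoidal ravine from [7],

$$f_E(x)=(1-x_1)^2+a\Big(1-\sum_{i=1}^nx_i^2/b_i\Big)^2,\qquad a,b_i>0,\quad b_1=1,$$

restricted to the box $[1/2,2]\times[0,1]^{n-1}$. It is not convex there. In the variables $z_i=x_i^2$, it equals

$$1-2\sqrt{z_1}+z_1+a\Big(1-\sum_{i=1}^nz_i/b_i\Big)^2,$$

which is smooth and convex. For $i\ge2$, the scale $x_i^2$ has zero derivative at the minimum point $(1,0,\dots,0)$. The inverse of this transformation is therefore not Lipschitz, as [2] would require. Theorem 1 applies nonetheless. It continues to apply if each variable is further distorted by an unknown strictly increasing Hölder continuous map.

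The estimate (2) can be read as follows.

1. The regularity of the scales affects only the first factor. It does not affect the depth of the recursion.
2. For $L/\varepsilon=n^k$ with $k\ge2$, the second factor is $(nk)^{O(\log k)}$. The bound for coordinate descent has an exponent that grows linearly in $k$.
3. The steepness of a ravine enters only through $\ln L$. Thus the curved ravines produced by nonlinear scaling have a cost that is quasi-polynomial in $n$ and in the logarithm of their steepness.

The result concerns complexity and has not been tested numerically. The constant $C$ is large. The method stores full metric matrices, so it does not replace the methods of [7], which need only linear memory. Exact values of $f$ are used in the one-dimensional searches, because the scales may be nearly flat. We do not prove that the exponent in (2) is necessary.

## 7. Conclusions

Linear scaling of variables can be removed at a logarithmic cost. This paper shows that a quasi-polynomial bound survives under unknown nonlinear scaling, provided that the underlying convex function has a Lipschitz gradient, the scales are strictly increasing and Hölder continuous, and function values are exact. The scales never have to be identified. Sections of the objective replace them by scales of bounded variation, a grid method reduces the problem to boxes of small distortion, and nested space dilation raises the distortion to the power $3/2$ at each level.

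Three questions remain open: whether a polynomial bound is possible for the same class, whether randomization can be avoided, and whether a comparable bound holds for an arbitrary nonsmooth convex $F$.

## References

1. Boyd, S.; Kim, S.-J.; Vandenberghe, L.; Hassibi, A. A tutorial on geometric programming. *Optim. Eng.* **2007**, *8*, 67–127.
2. Fatkhullin, I.; He, N.; Hu, Y. Stochastic optimization under hidden convexity. arXiv:2401.00108.
3. Yudin, D.B.; Nemirovskii, A.S. Informational complexity and efficient methods for the solution of convex extremal problems. *Matekon* **1976**, *13*(3), 25–45.
4. Shor, N.Z. Cut-off method with space extension in convex programming problems. *Cybernetics* **1977**, *13*, 94–96.
5. Kunstner, F.; Portella, V.S.; Schmidt, M.; Harvey, N. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.
6. Jambulapati, A.; Li, J.; Musco, C.; Shiragur, K.; Sidford, A.; Tian, K. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
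7. Tovbis, E.; Krutikov, V.; Kazakovtsev, L. Algorithm for Scaling Variables in Minimization Methods. MDPI: Basel, Switzerland, 2026.
8. Nesterov, Y.; Polyak, B.T. Cubic regularization of Newton method and its global performance. *Math. Program.* **2006**, *108*, 177–205.
9. Fatkhullin, I.; He, N.; Lan, G.; Wolf, F. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626.
10. Barakat, A.; Kontogiannis, A.; Pollatos, V.; Panageas, I.; Varvitsiotis, A. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373.
11. Lee, J.C.H.; Valiant, P. Optimizing star-convex functions. arXiv:1511.04466.
12. Criscitiello, C.; Martínez-Rubio, D.; Boumal, N. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? arXiv:2307.12743.
13. Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* **2012**, *22*, 341–362.
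14. Gelfand, I.M.; Tsetlin, M.L. The principle of nonlocal search in automatic optimization systems. *Dokl. Akad. Nauk SSSR* **1961**, *137*, 295–298.
15. Carmon, Y.; Jambulapati, A.; Jiang, Q.; Jin, Y.; Lee, Y.T.; Sidford, A.; Tian, K. Acceleration with a ball optimization oracle. In *Advances in Neural Information Processing Systems 33*, 2020.
16. Lee, Y.T.; Sidford, A.; Vempala, S.S. Efficient convex optimization with membership oracles. In *Proceedings of the 31st Conference on Learning Theory*, 2018.
17. Hanson, M.A. On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.* **1981**, *80*, 545–550.
18. Papadimitriou, C.H.; Roughgarden, T. Computing correlated equilibria in multi-player games. *J. ACM* **2008**, *55*, 14.
19. Bland, R.G.; Goldfarb, D.; Todd, M.J. The ellipsoid method: A survey. *Oper. Res.* **1981**, *29*, 1039–1091.
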